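\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Parameter Estimation for Partially Observed\\[3pt] McKean-Vlasov Diffusions at the Optimal Rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the computation of the maximum likelihood estimator (MLE) for a $d$-dimensional elliptic McKean-Vlasov diffusion that is observed with noise at finitely many times. Jasra, Maama and Tempone gave an estimator whose mean is the root of an approximate score. We construct one whose mean is the global MLE of the continuous-time model. Suppose that the coefficients have $r\geq1$ spatial derivatives and are smooth in their other arguments, and that the maximum is non-degenerate. Then an expected total of $\mathcal{O}(n)$ operations gives variance $n^{-1-r/d+o(1)}$. This is faster than the Monte Carlo rate, and we prove that no algorithm has a better exponent. For a maximum that is flat to order $1+\kappa$ we show that unbiasedness, finite variance and finite expected cost can be achieved together if $\kappa<1+r/d$, and cannot be achieved uniformly over the models if $\kappa$ is an integer above $1+r/d$.

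\smallskip
\noindent\textbf{Keywords}: Parameter estimation, McKean-Vlasov stochastic differential equations, Unbiased estimation, Optimal complexity.
\end{abstract}

\section{Introduction}

We are concerned with maximum likelihood estimation when the hidden process of a state-space model solves a McKean-Vlasov (MV) stochastic differential equation (SDE). The drift of such an equation involves the law of its own solution. Neither this law nor the transition densities are known, so the likelihood has to be approximated. Errors in the approximation pass to the maximizer, and averaging independent runs does not remove the resulting bias.

For ordinary diffusions, unbiased estimators of the score are given in \cite{heng}. Unbiased estimators of the MLE itself are given in \cite{ajr} (see also \cite{alv}), where finiteness of the variance is left as a conjecture. For partially observed MV SDEs, filtering is treated in \cite{aj}, and the multilevel Bayesian methods of \cite{jw,nw} reach a mean square error (MSE) of $\varepsilon^2$ at cost $\mathcal{O}(\varepsilon^{-6})$. For expectations of an MV SDE without data there are faster methods, such as \cite{hkn,hpt,st}; the costs reported in those papers are of order $\varepsilon^{-2}$ or larger.

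The closest work is that of Jasra, Maama and Tempone \cite{jmt}, who combine Markovian stochastic approximation with randomized multilevel Monte Carlo. Their main result, \cite[Theorem 3.1]{jmt}, states that the mean of their estimator is $\theta^L_\star$. This is the root of a surrogate score, built from a finest Euler step $2^{-L}$, finitely many particles and finite differences. The distance from $\theta_\star^L$ to the MLE $\theta^\star$ is not bounded there. The variance bound is a conjecture, and the authors point out the difficulty of making the variance and the expected cost finite at the same time.

In this article we replace $\theta_\star^L$ by $\theta^\star$ and determine the exponent of the cost. The contributions are the following.
\begin{itemize}
\item We construct an estimator with mean exactly $\theta^\star$. At a non-degenerate maximum it has MSE $\varepsilon^2$ for an expected cost of $\varepsilon^{-2d/(d+r)-o(1)}$, where $r$ is the spatial smoothness. All operations are counted, and the likelihood may have many local maxima.
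\item We prove that this exponent is optimal among all randomized algorithms, biased or not.
\item We treat maxima that are degenerate or lie on the boundary. If the likelihood falls away from $\theta^\star$ at least like $\|\theta-\theta^\star\|^{1+\kappa}$, the exponent is multiplied by $\kappa$. The threshold for unbiased estimation with finite variance and finite expected cost is $\kappa=1+r/d$.
\end{itemize}
Our estimator is not that of \cite{jmt}, and our assumptions differ from theirs; see Section \ref{app:disc}.

Several ideas are borrowed. Computing a deterministic approximation and correcting it by simulation goes back to Bakhvalov \cite{bak}, whose method of random bumps we also use for the lower bound. Heinrich and Math\'e \cite{hm} obtained in this way the optimal error $n^{-1/2-r/(2d)}$ for linear Fredholm equations with $r$-smooth kernels on a cube. Petras and Ritter \cite{pr} combined variance reduction with the parametrix method for linear parabolic equations. Control variates are also used in \cite{bn} to go below the cost $\varepsilon^{-2}$ for ordinary SDEs. We use the parametrix along a flow \cite{dm,mpz}, branching simulation of nonlinear equations \cite{hl}, the generalized jackknife \cite{sgo} and the randomization of \cite{mcl,rg}. Optimizers of expectations were debiased in \cite{bgp} by antithetic differences and a Taylor expansion at the optimum. The work here lies in reaching the exponent of \cite{hm} for a nonlinear problem with singular kernels and unbounded drift, in carrying it over to the MLE, and in the lower bound for the MLE.

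Section \ref{sec:problem} sets out the problem. Section \ref{sec:meth} contains the method and the theorems, and Section \ref{sec:ex} gives examples. All proofs are in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

Let $\Theta\subset\R^{d_\theta}$ be a compact box, contained in a bounded open box $\Theta_o$. For $\theta\in\Theta_o$ consider
\begin{equation}\label{eq:sde}
dX_t=a_\theta\big(X_t,u_t(X_t)\big)dt+\sigma_\theta(X_t)dW_t,\qquad u_t(x)=\int_{\R^d}\xi_\theta(x,x')\mu_t(dx'),
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, $\mu_t$ is the law of $X_t$ and $\xi_\theta$ is real valued. The starting point is fixed, and after a translation $X_0=0$. Put $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. Data $\mathsf{y}_1,\dots,\mathsf{y}_T$ are recorded at times $1,\dots,T$. Given $X$ they are independent, with positive densities $G_\theta(X_k,\cdot)$. We abbreviate $G_k(x)=G_\theta(x,\mathsf{y}_k)$, and drop $\theta$ from the coefficients when it is fixed. The likelihood is
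$$
p(\theta)=\E_\theta\Big[\prod_{k=1}^TG_k(X_k)\Big].
$$

For $r=j+\varsigma$ with $j\in\mathbb{N}_0$ and $\varsigma\in(0,1]$, let $\|f\|_r$ be the sum of the supremum norms of the derivatives of $f$ of order $0,\dots,j$ and the $\varsigma$-H\"older seminorms of those of order $j$. We call it the $C^r$ norm, and $\|f\|_0$ is the essential supremum norm. The following is assumed throughout, for some real $r\geq1$ and constants $(B_j)_{j\geq0}$.
\begin{itemize}
\item[(\textbf{D1})] The functions $a_\theta(x,z)$, $\xi_\theta$, $\sigma_\theta$, $G_k$ are infinitely differentiable in $(\theta,z)\in\Theta_o\times(-2,2)$. For each partial derivative $\partial$ in $(\theta,z)$ of order $j\geq0$, uniformly in $\theta,z,k$:
\begin{enumerate}
\item $\|\partial a_\theta(0,z)\|+\|\nabla_x\partial a_\theta(\cdot,z)\|_{r-1}+\|\partial_z\partial a_\theta(\cdot,z)\|_0\leq B_j$.
\item $\|\partial\xi_\theta\|_r+\|\partial\sigma_\theta\|_r+\|\partial G_k\|_r\leq B_j$.
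\item $|\xi_\theta|\leq1$ and $\Sigma_\theta\geq B_0^{-1}I_d$.
\end{enumerate}
\end{itemize}
The drift may grow linearly, and for a bounded kernel the condition $|\xi_\theta|\leq1$ is a normalization. The coefficients are Lipschitz, so \eqref{eq:sde} has a unique strong solution. On the likelihood we use two conditions.
\begin{itemize}
\item[(\textbf{A1})] $p$ has a unique maximizer $\theta^\star$ on $\Theta$.
\item[(\textbf{A2})] There are $\kappa\geq1$ and $c_\star>0$ with $p(\theta^\star)-p(\theta)\geq c_\star\|\theta-\theta^\star\|^{1+\kappa}$ for all $\theta\in\Theta$.
\end{itemize}
Under (A1), condition (A2) holds with $\kappa=1$ if $\theta^\star$ is an interior point with non-singular Hessian.

Cost is measured in the real-number model. One unit is charged for an arithmetic operation, a comparison, a memory access, a uniform random number, a call of $\exp$, $\log$, $\sqrt{\cdot}$ or $\lfloor\cdot\rfloor$, and an evaluation of $a,\xi,\sigma$ or $G$ at a point. Our algorithms use the bounds in (D1), but not $\kappa$ or $c_\star$.

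\subsection{Integral Equations}\label{sec:int}

We first split the drift into a smooth part and a bounded part. Take $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{i\in\mathbb{Z}^d}\chi(\cdot-i)=1$. Take a smooth $\chi_0:\R\to(-2,2)$ of compact support with $\chi_0(z)=z$ on $[-1,1]$. Both can be built from $\exp$. Set
$$
\beta(x)=\sum_{i\in\mathbb{Z}^d}\chi(x-i)\{a(i,0)-a(0,0)\},\qquad b(x,z)=a(x,\chi_0(z))-\beta(x).
$$
Let $\psi_\tau(y)$ solve $\partial_\tau\psi_\tau=-\beta(\psi_\tau)$ with $\psi_0(y)=y$. Write $g(A;\cdot)$ for the centred Gaussian density with covariance $A$, and $g_s=g(sI_d;\cdot)$. Define
\begin{align*}
Z_\tau(x,y)&=g\big(\tau\Sigma(y);\,x-\psi_\tau(y)\big),\\
H^0_\tau(x,y)&=\tfrac12\mathrm{tr}\big[\{\Sigma(x)-\Sigma(y)\}\nabla_x^2Z_\tau(x,y)\big]+\{\beta(x)-\beta(\psi_\tau(y))\}^\top\nabla_xZ_\tau(x,y),\\
H_\tau(x,y,z)&=H_\tau^0(x,y)+b(x,z)^\top\nabla_xZ_\tau(x,y).
\end{align*}
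For $t\in(k,k+1]$, $k\in\{0,\dots,T-1\}$ and $\iota\in\{0,1\}$, let $\rho_t^\iota$ be the density of the measure $\E[\prod_{j=1}^kG_j(X_j)^\iota\,;X_t\in dy]$. Thus $\rho^0_t$ is the density of $\mu_t$ and $\rho_t^1$ is the unnormalized predictor. We prove in Lemmata \ref{lem:volt} and \ref{lem:reg} that
\begin{align}
\rho_t^\iota(y)&=\mathbb{I}_{\{k=0\}}Z_t(0,y)+\mathbb{I}_{\{k\geq1\}}\int Z_{t-k}(x,y)G_k(x)^\iota\rho_k^\iota(x)dx+\int_k^t\!\!\int\rho_s^\iota(x)H_{t-s}(x,y,u_s(x))\,dx\,ds,\label{eq:rho}\\
u_t(y)&=\int\xi(y,x)\rho_t^0(x)dx,\qquad\qquad p(\theta)=\int G_T(x)\rho_T^1(x)dx.\label{eq:up}
\end{align}
We number the five terms on the right-hand sides (0)--(4), in the order in which they appear.

\section{Methodology and Theory}\label{sec:meth}

\subsection{Introduction}

Each integrand in \eqref{eq:rho}--\eqref{eq:up} has about $r$ derivatives in $2d$ spatial variables and, in suitable coordinates, arbitrarily many in time. A table with about $h^{-2d}$ entries therefore represents it with error about $h^r$ (Section \ref{sec:laws}). We use the table as a control variate in a branching simulation (Section \ref{sec:lik}). One run is cheap, has fluctuations of about $h^r$, and has negligible bias. The mean of $h^{-2d}$ runs thus has error about $h^{r+d}$. We then maximize over $\theta$ and remove the remaining bias (Section \ref{sec:final}).

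The method has a small parameter $\zeta\in(0,\frac12)$ and a mesh size $h$ with $1/h\in\mathbb{N}$. Put
$$
r'=r-\zeta,\quad\alpha=\frac{\zeta}{2r},\quad m=1+\Big\lceil\frac{r+d}{\zeta}\Big\rceil,\quad\delta=h^{r'},\quad\Delta=\frac1{\lceil h^{-\zeta}\rceil},\quad R=2\lceil\log(1/h)\rceil .
$$
Further constants $\Lambda,L$ (Section \ref{app:model}) and $q,Q,h_0$ (Lemma \ref{lem:lik}) are fixed in the appendix. They do not depend on $h$, and we always take $h\leq h_0$.

\subsection{Approximating the Laws}\label{sec:laws}

In this section and the next, $\theta\in\Theta$ is fixed. For $0\leq s<t\leq T$ and $\tau=t-s$ define
\begin{equation}\label{eq:bridge}
A_{s,t}(\eta,w)=(x,y),\qquad y=\sqrt t\,\eta,\quad x=\frac{s}{\sqrt t}\,\eta+\sqrt{\frac{s\tau}t}\,w .
\end{equation}
For $s>0$ the vector $\big(x/\sqrt s,\,(x-y)/\sqrt\tau\big)$ is a rotation of $(\eta,w)$.

\subsubsection{Cells}

Write $t=k+e^{-\ell}$ and cut $\{0\leq\ell\leq R^2\}$ into intervals of length $\Delta$. On each interval let $\bar t$ be the value of $t$ at the left endpoint. Write $y=\sqrt{\bar t}\,\eta$ and cut $\{\eta\in[-R,R]^d\}$ into cubes of side $h$. The resulting boxes in $(\ell,\eta)$, for all $k$, are the \emph{output cells}. We take one copy of them for each of $\rho^0,\rho^1,u$, and one further cell for $p(\theta)$. Their disjoint union is $\mathsf{X}$.

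To each output cell we attach \emph{integration cells} for the terms of its equation. The \emph{corner} of a cell is its vertex with the smallest coordinates.
\begin{itemize}
\item Term (0) has a single cell, also when $k\geq1$.
\item In term (2) write $s=k+e^{-\ell}/(1+e^{\ell'})$ and cut $\{|\ell'|\leq R^2\}$ into intervals of length $\Delta$. With $\bar s$ the value of $s$ at the corner, write $(x,y)=A_{\bar s,\bar t}(\eta,w)$ and cut $\{w\in[-R^2,R^2]^d\}$ into cubes of side $h$. Keep a cell only if $s-k\geq2e^{-R^2}$ and $\|x\|_\infty\leq R\sqrt s/2$ at the corner of its product with the output cell.
\item Term (1) is treated in the same way with $s=\bar s=k$, with no variable $\ell'$ and no test on $s-k$.
\item In terms (3) and (4) write $x=\sqrt{\bar t}\,w$, with $\bar t=T$ in (4), and cut $\{w\in[-R/2,R/2]^d\}$ into cubes of side $h$.
\end{itemize}
Every cell is identified affinely with $[0,1]^{d+1}$, using dummy variables if necessary. Let $J$ be the Jacobian which turns $dx\,ds$ or $dx$ into Lebesgue measure on this cube, with $J=1$ for term (0).

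\subsubsection{Weights}

Put $V(t)=\Lambda te^{(2L+1)t}$, $\Gamma=Q^{2/\alpha}$ and
$$
\omega_t=g_{V(t)},\qquad M_\tau(x,y)=g_{\Lambda\tau}\big(x-\psi_\tau(y)\big)\exp\Big\{\frac{\tau\|y\|^2}{2V(T)}\Big\},\qquad E_t=Q^{\lceil t\rceil}e^{\Gamma t}.
$$
The unknowns $\rho^\iota_t(y)$, $u_t(y)$ and $p(\theta)$ receive the weights $\Omega=E_t\omega_t(y)$, $QE_t$ and $QE_T$ respectively. The terms (0)--(4) receive, in order, the weights
$$
\mathcal{W}=\ \omega_t(y),\quad E_k\omega_k(x)M_{t-k}(x,y),\quad QE_s(t-s)^{\alpha-1}\omega_s(x)M_{t-s}(x,y),\quad E_t\omega_t(x),\quad E_T\omega_T(x).
$$
Let $\Omega_i$ be the corner value of $\Omega$ on output cell $i$. Let $\mathcal{W}_{ij}$ be the corner value of $J\mathcal{W}$ on the product of cell $i$ with its $j$th integration cell, and put $\pi_{ij}=\mathcal{W}_{ij}/\sum_{j'}\mathcal{W}_{ij'}$. Let $\pi_i$ be the law of a point $\sw$ obtained by choosing cell $j$ with probability $\pi_{ij}$ and then a uniform point in it. For $\sx$ in cell $i$ put
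$$
\mathcal{I}F(\sx)=\int F(\sx,\sw)\pi_i(d\sw).
$$

\subsubsection{The Normalized System}

Let $f:\mathsf{X}\to\R$ equal the relevant unknown divided by $\Omega_i$ on cell $i$. At $(\sx,\sw)$ the integrand calls for at most one value of $\rho^\iota$ and one of $u$. Let $S_1(\sx,\sw),S_2(\sx,\sw)\in\mathsf{X}$ be the corresponding points and $i_1,i_2$ their cells. Ties are broken by a fixed rule, and an unused $S_1$ or $S_2$ is set to $\sx$. For $\bz\in\R^2$ define
$$
\Phi(\sx,\sw,\bz)=\frac{J}{\pi_{ij}\Omega_i}\times\big\{\text{the integrand, with $\Omega_{i_1}z_1$ in place of $\rho^\iota$ and $\Omega_{i_2}z_2$ in place of $u$}\big\}.
$$
For a function $f'$ on $\mathsf{X}$ write $f'(S)=(f'(S_1),f'(S_2))$ and $\Phi[f'](\sx,\sw)=\Phi(\sx,\sw,f'(S))$. Apart from the omitted regions, \eqref{eq:rho}--\eqref{eq:up} now read $f=\mathcal{I}\Phi[f]$. In $\Phi$ and $\mathcal{W}_{ij}$ the flow $\psi_\tau(y)$ is computed by $1/\Delta$ steps of an explicit Runge--Kutta method of order $\lceil(mr+1)/\zeta\rceil$.

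Let $\Pi$ be tensor product Lagrange interpolation on each product cell, with $m$ equally spaced nodes per coordinate, including the endpoints.

\medskip
\noindent\textbf{Algorithm 1} (deterministic approximation).
\begin{enumerate}
\item Set $f_0=0$.
\item For $l=1,\dots,\lceil\log_2(1/\delta)\rceil$ compute $F_l=\Pi\Phi[f_{l-1}]$ and $f_l=\mathcal{I}F_l$. Both are piecewise polynomials and the integration is exact.
\item Return the last pair $(\bar F,\bar f)$.
\end{enumerate}
If $\sx_p$ is a point of the cell of $p(\theta)$, we put $\bar p(\theta)=QE_T\bar f(\sx_p)$.

\subsection{Approximating the Likelihood}\label{sec:lik}

Let $c_j=\prod_{j'\neq j}j/(j-j')$, where $j,j'\in\{1,\dots,m\}$. These are the Lagrange weights for extrapolation to $0$ from the points $1,\frac12,\dots,\frac1m$.

\medskip
\noindent\textbf{Algorithm 2} (simulation of $Y_l(\sx)$, for $\sx$ in cell $i$).
\begin{enumerate}
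\item If $l=0$ return $\bar f(\sx)$. Otherwise sample $\sw\sim\pi_i$.
\item Given $\sw$, generate independent copies $U_1,\dots,U_m$ of $(Y_{l-1}(S_1),Y_{l-1}(S_2))$ by $2m$ recursive calls. Put $\bar U_j=(U_1+\dots+U_j)/j$.
\item Return $\displaystyle\bar f(\sx)-\bar F(\sx,\sw)+\sum_{j=1}^mc_j\Phi(\sx,\sw,\bar U_j)$.
\end{enumerate}
Let $K=\lceil m\log(1/\delta)/\log(1/q)\rceil$. The estimate $\widehat p(\theta)$ is $QE_T$ times the mean of $h^{-2d}$ independent copies of $Y_K(\sx_p)$.

\subsection{Final Algorithm}\label{sec:final}

Put $\zeta'=(4+d_\theta)\zeta$. For a budget $n\geq1$, an estimate $\theta(n)$ is obtained as follows.
\begin{enumerate}
\item Take the largest $h\leq\min\{h_0,n^{-1/(2d+\zeta')}\}$ with $1/h\in\mathbb{N}$. Cut $\Theta$ into $\Delta^{-d_\theta}$ congruent boxes, each with $m$ equally spaced nodes per coordinate, including the endpoints.
\item Compute $\widehat p$ once at every node. Let $\widetilde p$ be the continuous piecewise polynomial interpolant.
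\item Return a point $\theta(n)\in\Theta$ within distance $h^{r+d}$ of a global maximizer of $\widetilde p$. Section \ref{app:main} shows how to find one.
\end{enumerate}
Finally, sample $l\in\mathbb{N}$ from $\mathbb{P}_L(l)\propto2^{-l}l^{-2}$ and, using independent runs, return
\begin{equation}\label{eq:est}
\widehat\theta_n=\theta(n)+\frac{\theta(2^ln)-\theta(2^{l-1}n)}{\mathbb{P}_L(l)}.
\end{equation}

\subsection{Discussion of Methodology}

The levels in \eqref{eq:est} are neither truncated nor coupled. Couplings are indispensable when each level converges at the Monte Carlo rate. Here a single level is already faster than that, which is enough to make the variance finite. For the same reason we never expand the maximizer about $\theta^\star$, and so degenerate and boundary maxima can be handled.

The results concern rates for fixed $d$ and $T$. The constants in our proofs are very large and grow at least exponentially in both. We make no claim that the method is competitive at moderate accuracy.

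\subsection{Theory}

\begin{theorem}\label{thm:main}
Assume (D1) and (A1).
\begin{enumerate}
\item Assume (A2) with $\kappa<1+r/d$, and let $\kappa<\gamma<1+r/d$. For $\zeta$ small enough there is a $C<\infty$ such that, for every $n\geq1$,
$$
\E[\widehat\theta_n]=\theta^\star,\qquad\E\|\widehat\theta_n-\theta^\star\|^2\leq Cn^{-\gamma/\kappa},\qquad\E[\mathrm{Cost}(\widehat\theta_n)]\leq Cn.
$$
\item Assume (A2) with any $\kappa\geq1$, and let $0<\gamma<1+r/d$. For $\zeta$ small enough there is a $C<\infty$ such that $\theta(n)$ costs at most $Cn$ and $\E\|\theta(n)-\theta^\star\|^2\leq Cn^{-\gamma/\kappa}$.
\item Without (A2), for each $\varepsilon>0$ there is an estimator $\widehat\theta$, computed in almost surely finitely many operations, with $\E[\widehat\theta]=\theta^\star$ and $\|\widehat\theta-\theta^\star\|\leq\varepsilon$.
\end{enumerate}
The choice of $\zeta$ depends only on $d,d_\theta,r,\gamma$. The constants $C$ depend only on these and on $T$, $\Theta$, $\Theta_o$, $(B_j)$, $\kappa$ and $c_\star$.
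\end{theorem}

The next result shows that the exponent cannot be improved, even if only evaluations of the coefficients are charged.

\begin{theorem}\label{thm:low}
Let $d,\kappa\in\mathbb{N}$, $r\geq1$ and $T=1$. Let $\Theta=[-1,1]$ if $\kappa$ is odd, $\Theta=[0,1]$ if $\kappa$ is even, and $\Theta_o=(-2,2)$. There are constants $(B_j),c_\star,c>0$ for which the following holds on the class $\mathcal{M}$ of all models satisfying (D1) and (A1-2).
\begin{enumerate}
\item Let $n\geq1$. Suppose that a randomized adaptive algorithm uses, for each model in $\mathcal{M}$, at most $n$ point evaluations of the coefficients on average. Then its output $\widehat\theta$ satisfies
$$
\sup_{\mathcal{M}}\E|\widehat\theta-\theta^\star|^2\geq c\,n^{-(1+r/d)/\kappa}.
$$
\item If $\kappa>1+r/d$, no estimator is unbiased for $\theta^\star$ on $\mathcal{M}$ with variance and expected cost both bounded over $\mathcal{M}$.
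\end{enumerate}
\end{theorem}

We do not settle the case $\kappa=1+r/d$, and we do not determine the factor $n^{o(1)}$ between the two bounds.

\section{Examples}\label{sec:ex}

Take $r=2$, which is the spatial smoothness in the standing assumption of \cite{jmt}, and a non-degenerate maximum. The optimal cost of an MSE $\varepsilon^2$ is then $\varepsilon^{-2d/(d+2)+o(1)}$, and an unbiased estimator attains it. The exponent is $2/3$ for $d=1$, $1$ for $d=2$ and $6/5$ for $d=3$. Now take a quartic maximum, $\kappa=3$. Unbiased estimation with finite variance and finite expected cost is possible if $r>2d$. It is impossible, in the sense of Theorem \ref{thm:low}, if $r<2d$.

The two test models of \cite{jmt} are also covered. The Kuramoto model has $a_\theta(x,z)=\theta+z$ and $\xi(x,x')=\sin(x-x')$. The neural network model, with sigmoid activation $\mathsf{s}$, has
$$
a_\theta^{(j)}(x,z)=\theta_1\{z-\mathsf{s}(x^{(j)})\}+\theta_2\{\overline{w}x^{(j)}-b_0\},\qquad\xi(x,x')=\frac1d\sum_{j=1}^d\mathsf{s}(x'^{(j)}),
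$$
for constants $\overline{w},b_0$. Both have a constant diffusion coefficient and Gaussian observation noise, and both satisfy (D1) for every $r$. Suppose the data are such that (A1-2) hold with some finite $\kappa$. Then for every $\varsigma>0$, Theorem \ref{thm:main} gives an unbiased estimator of the MLE with MSE $\varepsilon^2$ and expected cost $\mathcal{O}(\varepsilon^{-\varsigma})$.

\appendix

\section{Theoretical Results}\label{app}

\subsection{Structure}

Sections \ref{app:not} and \ref{app:model} fix notation and constants. In Section \ref{app:tech} we prove the integral equations and the regularity of their solution, and then analyze Algorithms 1 and 2. The two theorems are proved in Sections \ref{app:main} and \ref{app:low}.

\subsection{Notations}\label{app:not}

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $h$, $\theta$ or the space and time variables. They may depend on the order of a derivative that is being estimated.

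We use two local norms. For $\varphi$ on $\R^d$, let $[\varphi]_t(y)$ be the $C^{r'}$ norm of $\eta\mapsto\varphi(y+\sqrt t\,\eta)$ on the open unit ball of $\R^d$. For $F$ on $\R^{2d}$, let $[F]_{s,t}(x,y)$ be the $C^{r'}$ norm of $(\eta,w)\mapsto F((x,y)+A_{s,t}(\eta,w))$ on the open unit ball of $\R^{2d}$. For $s>0$, with $\varphi F$ meaning $\varphi(x)F(x,y)$,
\begin{equation}\label{eq:loc}
[\varphi F]_{s,t}(x,y)\leq C[\varphi]_s(x)\,[F]_{s,t}(x,y),\qquad\Big[\int F(x,\cdot)dx\Big]_t(y)\leq C\int[F]_{s,t}(x,y)dx.
\end{equation}
The first bound follows from the rotation property of \eqref{eq:bridge}. The second follows from the substitution $x\to x+s\eta/\sqrt t$.

We also use standard properties of H\"older norms on balls and on $\R^d$: the product and composition estimates, and $\|\varphi\|_{r'}\leq C\|\varphi\|_0^{1-r'/r}\|\varphi\|_r^{r'/r}$. See \cite[Appendix A]{hor}.

\subsection{Model Structure and Assumptions}\label{app:model}

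We have $\beta(0)=0$, and $\nabla^j\beta(x)=\sum_i\nabla^j\chi(x-i)\{a(i,0)-a(x,0)\}$ for $j\geq1$. So every derivative of $\beta$ in $(\theta,x)$ that involves $x$ at least once is bounded, and the pure $\theta$-derivatives are $\mathcal{O}(\|x\|)$. Likewise $a(\cdot,0)-\beta$ is bounded, together with its $\theta$-derivatives. Hence $\|\partial b(\cdot,z)\|_r\leq C$ for all $z\in\R$ and every derivative $\partial$ in $(\theta,z)$. Also $|u_t|\leq1$ and $\|u_t\|_r\leq C$, so the drift in \eqref{eq:sde} equals $\beta(x)+b(x,u_t(x))$. We take $L$ to be twice an upper bound on the Lipschitz constant of $\beta$.

We use the following case of \cite[Theorem 1.2]{mpz}. Consider an SDE started at $0$. Suppose that its diffusion coefficient is bounded, Lipschitz and uniformly elliptic, and that its measurable drift is Lipschitz in $x$ and bounded at $x=0$, uniformly in time. Then on a bounded time interval the solution has a density, which satisfies
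\begin{equation}\label{eq:mpz}
C^{-1}t^{-d/2}e^{-C\|y\|^2/t}\leq\text{density at }(t,y)\leq Ct^{-d/2}e^{-\|y\|^2/(Ct)}.
\end{equation}
Here $C$ depends only on the stated bounds, $d$ and the interval. (In \cite{mpz} the Gaussians are centred at a flow line, which is $\mathcal{O}(t)$ in our case and can be absorbed in $C$.) We fix $\Lambda$ so that $4\Sigma\leq\Lambda I_d$ and the density of $\mu_t$ is at most $Cg_{\Lambda t/2}$ for $t\leq T+1$. Since $\Lambda t\leq V(t)\leq Ct$,
\begin{equation}\label{eq:tail}
\rho^\iota_t(y)\leq Cg_{\Lambda t/2}(y)\leq Ce^{-c\|y\|^2/t}\omega_t(y).
\end{equation}

To obtain regularity in time we treat the speed of the process as a parameter, a device due to Angenent \cite{ang}. Let $\vartheta=(\theta,\lambda)\in\Theta_o\times(\frac12,2)$ and put
$$
\psi^\vartheta_\tau=\psi_{\lambda\tau},\qquad Z^\vartheta_\tau=Z_{\lambda\tau},\qquad H_\tau^{0,\vartheta}=\lambda H^0_{\lambda\tau},\qquad H^\vartheta_\tau=\lambda H_{\lambda\tau}.
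$$
These are the objects of Section \ref{sec:int} for the coefficients $\lambda\beta$, $\lambda b$ and $\lambda\Sigma$. Let $M^\vartheta_\tau$ be $M_\tau$ with $\psi^\vartheta_\tau$ in place of $\psi_\tau$.

For $t\in(k,k+1]$ let $\rho_t^{\iota,\vartheta}$ be the density of $\E[\prod_{j=1}^kG_j(X_j)^\iota\,;X_{k+\lambda(t-k)}\in dy]$, and let $u_t^\vartheta=u_{k+\lambda(t-k)}$. As $k+\lambda(t-k)\in[t/2,2t]$, we have $\rho_t^{\iota,\vartheta}\leq Cg_{\Lambda t}\leq C\omega_t$.

\subsubsection{Discussion of Assumptions}\label{app:disc}

Compared with \cite{jmt}, we assume more in four respects: smoothness in $(\theta,z)$, spatial regularity of $G$, boundedness of $\xi$, and a compact box for $\Theta$. For a given $\gamma$, only finitely many of the $B_j$ enter the proof.

We assume less in other respects. The diffusion matrix need not be a multiple of the identity and may depend on $\theta$. The observation density need not be bounded below. The score may have many roots, or none. No dissipativity is needed. We note that part 3 of assumption (A3) in \cite{jmt} is a dissipativity condition which, as printed, asks for a matrix of the form $A^\top A$ to have negative eigenvalues. It has to be amended before a formal comparison can be made.

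\subsection{Technical Results}\label{app:tech}

\begin{lem}\label{lem:ker}
Let $0\leq s<t\leq T$ with $\tau=t-s\leq1$, and let $\partial$ be a partial derivative in $\vartheta$ of order $\geq0$. Then
\begin{gather}
[\partial Z^\vartheta_\tau]_{s,t}+\tau^{1/2}[\partial\nabla_xZ_\tau^\vartheta]_{s,t}+\tau^{1-\alpha}[\partial H_\tau^{0,\vartheta}]_{s,t}\leq CM^\vartheta_\tau,\label{eq:ker}\\
\int\omega_s(x)M_\tau^\vartheta(x,y)dx\leq C\omega_t(y),\label{eq:conv}
\end{gather}
where $\omega_0(x)dx$ means the Dirac mass at $0$.
\end{lem}

\begin{proof}
We omit the superscript $\vartheta$ and write $\beta,\Sigma$ for $\lambda\beta,\lambda\Sigma$. Put
$$
v=\frac{x-y}{\sqrt\tau},\qquad D=\frac{\psi_\tau(y)-y}{\sqrt\tau},\qquad N=1+\sqrt\tau\|y\|.
$$
Under \eqref{eq:bridge}, $y$ and $v$ are linear in $(\eta,w)$ with bounded coefficients. So for \eqref{eq:ker} it suffices to bound $C^{r'}$ norms in $(y,v)$ on a ball of fixed radius around the given point.

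Gronwall's lemma gives $e^{-L\tau}\|y\|\leq\|\psi_\tau(y)\|\leq e^{L\tau}\|y\|$, $\|D\|\leq CN$ and $\|\nabla_yD\|\leq C$. Let $\partial'$ be a derivative in $(\vartheta,y)$ of order at least one. For $\upsilon\leq\tau$,
$$
\partial'\psi_\upsilon=\partial'y-\int_0^\upsilon\{\nabla\beta(\psi_{\upsilon'})\partial'\psi_{\upsilon'}+\mathcal{R}_{\upsilon'}\}d\upsilon'.
$$
Here $\mathcal{R}$ is a sum of bounded functions times products of derivatives of $\psi$ of lower positive order, plus possibly a pure $\vartheta$-derivative of $\beta$, which is $\mathcal{O}(\|y\|)$. By induction on the order, $\|\partial'\psi_\upsilon\|\leq CN^C$. Then $\|\partial'D\|\leq C\sqrt\tau(N^C+\|y\|)\leq CN^C$.

For $j=0,1,2$ we have $\nabla_x^jZ_\tau=\tau^{-(d+j)/2}(\nabla^jg)(\Sigma(y);v-D)$. Since $cI_d\leq\Sigma\leq\frac\Lambda2I_d$, each derivative of $g$ in its two arguments is at most $Ce^{-3\|v-D\|^2/(4\Lambda)}$ at this point. On the ball, $v-D$ and $N$ change by bounded amounts. So the local norm of $\partial\nabla_x^jZ_\tau$ is at most
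$$
C\tau^{-(d+j)/2}N^Ce^{-2\|v-D\|^2/(3\Lambda)}.
$$
Next,
$$
\beta(x)-\beta(\psi_\tau)=\sqrt\tau\int_0^1\nabla\beta\big(\psi_\tau+\upsilon\sqrt\tau(v-D)\big)d\upsilon\,(v-D).
$$
This function and its $\vartheta$-derivatives have local norm at most $C\sqrt\tau(N+\|v-D\|)^C$. Finally, on the ball, $\partial\Sigma(y+\sqrt\tau v)-\partial\Sigma(y)$ has supremum norm at most $C\sqrt\tau(1+\|v\|)$ and $C^r$ norm at most $C$. As $1-r'/r=2\alpha$, its $C^{r'}$ norm is at most $C\tau^\alpha(N+\|v-D\|)$.

Now multiply these bounds. Powers of $\|v-D\|$ are absorbed by lowering $2/(3\Lambda)$ to $1/(2\Lambda)$, and powers of $N$ by the last factor of $M_\tau$. This proves \eqref{eq:ker}.

For \eqref{eq:conv}, note that $\int\omega_s(x)g_{\Lambda\tau}(x-\psi_\tau(y))dx=g_{V(s)+\Lambda\tau}(\psi_\tau(y))$ and $\Lambda t\leq V(s)+\Lambda\tau\leq e^{-(2L+1)\tau}V(t)$. Therefore
$$
\frac{\|\psi_\tau(y)\|^2}{V(s)+\Lambda\tau}\geq\frac{e^\tau\|y\|^2}{V(t)}\geq\frac{\|y\|^2}{V(t)}+\frac{\tau\|y\|^2}{V(T)}.
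$$
The last term cancels the last factor of $M_\tau$, and the normalizing constants are comparable.
\end{proof}

\begin{lem}\label{lem:volt}
For $t\in(k,k+1]$, equation \eqref{eq:rho} holds for almost every $y$ when $\rho^\iota_t,\rho^\iota_s,u_s,Z,H$ are given the superscript $\vartheta$ and $\rho_k^\iota$ is left unchanged.
\end{lem}

\begin{proof}
The process $X'_s=X_{k+\lambda(s-k)}$ has drift $\lambda\{\beta+b(\cdot,u^\vartheta_s)\}$ and diffusion matrix $\lambda\Sigma$. Call its generator $\mathcal{L}_s$. We have
$$
\partial_\tau Z^\vartheta_\tau=\tfrac\lambda2\mathrm{tr}[\Sigma(y)\nabla_x^2Z^\vartheta_\tau]+\lambda\beta(\psi^\vartheta_\tau(y))^\top\nabla_xZ^\vartheta_\tau,
$$
and so $(\partial_s+\mathcal{L}_s)Z^\vartheta_{t-s}(\cdot,y)(x)=H^\vartheta_{t-s}(x,y,u_s^\vartheta(x))$.

Let $\varphi$ be continuous with compact support and put $\Upsilon(s,x)=\int Z^\vartheta_{t-s}(x,y)\varphi(y)dy$. For $s\leq t'<t$ this function is smooth with Gaussian decay in $x$. On the support of $\varphi$ we have $\|\psi_\tau^\vartheta(y)-y\|\leq C\tau$. The substitution $y=x+\sqrt{t-s}\,w$ then shows that $\Upsilon$ is bounded and that $\Upsilon(s,x')\to\varphi(x)$ as $(s,x')\to(t,x)$.

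Apply It\^o's formula to $\Upsilon(s,X'_s)$ on $[k,t']$, multiply by $\prod_{j\leq k}G_j(X_j)^\iota$, take expectations and let $t'\uparrow t$. The limit and Fubini's theorem are justified by $\rho_s^{\iota,\vartheta}\leq C\omega_s$ and Lemma \ref{lem:ker}. The result is the claimed equation integrated against $\varphi$.
\end{proof}

\begin{lem}\label{lem:reg}
The densities have versions for which \eqref{eq:rho} holds at every point. For $j\geq0$ and $t\in(k,k+1]$ they satisfy
$$
[(t-k)^j\partial_t^j\rho_t^\iota]_t\leq C\omega_t,\qquad\|(t-k)^j\partial_t^ju_t\|_r\leq C.
$$
Moreover, $p$ is infinitely differentiable and each of its derivatives is bounded by a constant $C$.
\end{lem}

\begin{proof}
Fix $k$. For jointly measurable $\varphi=(\varphi^0,\varphi^1)$ on $(k,k+1]\times\R^d$ put $|\varphi|_t=\max_\iota\sup_y[\varphi_t^\iota]_t(y)/\omega_t(y)$. Let $\mathbb{B}$ be the Banach space with norm $\sup_t|\varphi|_t$. We show by induction on $k$ that $\vartheta\mapsto\rho^\vartheta=(\rho^{0,\vartheta},\rho^{1,\vartheta})$ is a smooth map into $\mathbb{B}$, with each derivative bounded.

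Let $\Xi_\theta\varphi(s,x)=\int\xi_\theta(x,x')\varphi_s^0(x')dx'$. Lemma \ref{lem:volt} has the form $\rho^\vartheta=\Psi(\vartheta,\rho^\vartheta)$, where
$$
\Psi(\vartheta,\varphi)=\varphi_0^\vartheta+\mathcal{K}_0^\vartheta\varphi+\sum_{j=1}^d\mathcal{K}_j^\vartheta\big\{b^{(j)}_\theta(\cdot,\Xi_\theta\varphi)\,\varphi\big\}.
$$
Here $\varphi_0^\vartheta$ consists of the terms (0) and (1). The operators $\mathcal{K}_0^\vartheta$ and $\mathcal{K}_j^\vartheta$ integrate over $s\in(k,t)$ and $x\in\R^d$ against $H_{t-s}^{0,\vartheta}$ and $\lambda\partial_{x_j}Z^\vartheta_{t-s}$.

By \eqref{eq:loc} and Lemma \ref{lem:ker}, for every derivative $\partial$ in $\vartheta$,
\begin{equation}\label{eq:vol}
|(\partial\mathcal{K}_j^\vartheta)\varphi|_t\leq C\int_k^t(t-s)^{\alpha-1}|\varphi|_s\,ds,\qquad0\leq j\leq d.
\end{equation}
An operator obeying such a bound has norm at most $C\Gamma_0^{-\alpha}$ for the equivalent norm $\sup_te^{-\Gamma_0t}|\varphi|_t$. It is therefore a contraction for a large $\Gamma_0$.

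Since \eqref{eq:vol} is uniform in $\vartheta$, Taylor's formula with integral remainder shows that $\vartheta\mapsto\mathcal{K}_j^\vartheta$ is smooth in operator norm. In the same way $\vartheta\mapsto\varphi_0^\vartheta\in\mathbb{B}$ is smooth with bounded derivatives. For $k=0$ this uses Lemma \ref{lem:ker} with $s=0$, and for $k\geq1$ it uses the lemma with $s=k$ and the induction hypothesis.

The operator $\Xi_\theta$ is smooth in $\theta$ and satisfies $\|\Xi_\theta\varphi(s,\cdot)\|_r\leq C|\varphi|_s$. The map $(\theta,u')\mapsto b_\theta(\cdot,u'(\cdot))$ is smooth for the $C^r$ norm. Indeed, $\|(\partial b)(\cdot,u'(\cdot))\|_r$ is bounded on bounded sets of $u'$ for every derivative $\partial$ in $(\theta,z)$, so Taylor's formula applies again. Multiplication by a function of bounded $C^r$ norm is bounded for $|\cdot|_s$. We conclude that $\Psi$ is smooth, with derivatives bounded on bounded sets. On bounded sets, $D_\varphi\Psi$ obeys a bound of the form \eqref{eq:vol}. Hence $I-D_\varphi\Psi$ has a bounded inverse, and $\Psi(\vartheta,\cdot)$ has at most one fixed point.

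Next, replace $\Xi_\theta\varphi$ in $\Psi$ by the true $u^\vartheta$, for which $\|u_s^\vartheta\|_r\leq C$. The equation becomes linear, and by \eqref{eq:vol} it has a solution in $\mathbb{B}$ of norm at most $C$. The bound \eqref{eq:vol} also holds with $|\varphi|_t$ replaced by $\max_\iota\|\varphi_t^\iota/\omega_t\|_0$. So this solution is the only one that is dominated by a multiple of $\omega_t$, up to null sets. By Lemma \ref{lem:volt} it is a version of $\rho^\vartheta$.

Thus $\rho^\vartheta$ is the unique fixed point of $\Psi(\vartheta,\cdot)$ in $\mathbb{B}$. The implicit function theorem shows that it is smooth in $\vartheta$. Repeated differentiation of the fixed point equation bounds its derivatives, and the induction is complete.

For $\lambda\leq1$ we have $\rho_t^{\iota,\vartheta}=\rho^\iota_{k+\lambda(t-k)}$, so $\partial_\lambda^j\rho_t^{\iota,\vartheta}=(t-k)^j\partial_t^j\rho_t^\iota$ at $\lambda=1$. This gives the bound on $\rho^\iota$. The claims about $u$ and $p$ follow from \eqref{eq:up}.
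\end{proof}

\begin{lem}\label{lem:sys}
There is a constant $C_1$ with the following property. For each $Q\geq1$ there are $C,h_0$ such that, for $h\leq h_0$ and $\theta\in\Theta$, the maps $S_1,S_2$ are well defined, $|f|\leq C$, and
\begin{enumerate}
\item[(S1)] $|f-\mathcal{I}\Phi[f]|\leq C\delta^m$;
\item[(S2)] $|\Pi\Phi[f]-\Phi[f]|\leq C\delta$;
\item[(S3)] $|\Phi(\sx,\sw,\bz)-\Phi[f](\sx,\sw)|\leq C_1Q^{-1}\|\bz-f(S)\|_\infty$ for all $\bz\in\R^2$;
\item[(S4)] the derivatives of $\Phi$ in $\bz$ of order $m$ are bounded by $C$ where $\|\bz-f(S)\|_\infty\leq1$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the exact flow until Step 5. Write $\tau=t-s$, and let $v,D$ be as in Lemma \ref{lem:ker} with $\lambda=1$.

\emph{Step 1: variation over a cell.} In term (2), $\log(s-k)$ and $\log\tau$ have bounded derivatives of every positive order in $(\ell,\ell')$. So on a product cell, kept or not, $\log s$, $\log t$ and $\log\tau$ vary by $\mathcal{O}(\Delta)$. By the rotation property, $y/\sqrt t$, $x/\sqrt s$ and $v$ are $\mathcal{O}(R^2)$ and vary by $\mathcal{O}(R^2\Delta)$. The same holds for $D$, since $\|y\|\leq CR$, $\|\nabla_yD\|\leq C$ and $\tau\partial_\tau D=-D/2-\sqrt\tau\beta(\psi_\tau)$. The other terms are simpler.

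It follows that $\log\Omega$ and $\log(J\mathcal{W})$ vary by $\mathcal{O}((R^4+\Gamma)\Delta)$ on a cell. For $h\leq h_0(Q)$, both $\Omega$ and $J\mathcal{W}$ are therefore within a factor $2$ of their corner values. By \eqref{eq:tail}, $|f|\leq C$.

On a kept cell of term (1) or (2) we have $\|x\|_\infty\leq R\sqrt s$, and in term (2) also $s-k\geq e^{-R^2}$. So $(s,x)$ lies in an output cell. For terms (3) and (4) this is clear. Thus $S_1,S_2$ are well defined.

\emph{Step 2: (S3) and (S4).} Apart from the last sentence, the constants in this step do not depend on $Q$. By \eqref{eq:conv}, the integrals of the weights $\mathcal{W}$ of the terms (0)--(2) add up to at most
$$
C\omega_t(y)\Big\{1+E_k+Q\int_k^t(t-s)^{\alpha-1}E_s\,ds\Big\}\leq CE_t\omega_t(y)\{Q^{-1}+Q\Gamma^{-\alpha}\}\leq CQ^{-1}\Omega .
$$
For (3) and (4) the integral of $\mathcal{W}$ equals $Q^{-1}\Omega$. By Step 1, on every product cell,
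\begin{equation}\label{eq:ratio}
\frac{J\mathcal{W}}{\pi_{ij}\Omega_i}\leq\frac{2\sum_{j'}\mathcal{W}_{ij'}}{\Omega_i}\leq\frac CQ .
\end{equation}
By \eqref{eq:ker}, both $H_\tau$ and $\partial_zH_\tau$ are bounded by $C\tau^{\alpha-1}M_\tau$, uniformly in $z\in\R$. So for all real $\widehat\rho,\widehat u$,
$$
|\widehat\rho\,H_\tau(x,y,\widehat u)-\rho_s^\iota(x)H_\tau(x,y,u_s(x))|\leq C\tau^{\alpha-1}M_\tau\big\{|\widehat\rho-\rho_s^\iota(x)|+\omega_s(x)|\widehat u-u_s(x)|\big\}.
$$
Take $\widehat\rho=\Omega_{i_1}z_1$ and $\widehat u=\Omega_{i_2}z_2$, and note that $\Omega_{i_1}\leq2E_s\omega_s(x)$ and $\Omega_{i_2}\leq2QE_s$. The right-hand side is then at most $C\mathcal{W}\|\bz-f(S)\|_\infty$. Terms (1), (3) and (4) are linear in $\rho^\iota$ and obey the same bound, and term (0) does not involve $\bz$. Now \eqref{eq:ratio} gives (S3). All $z$-derivatives of $b$ are bounded, so the same computation gives (S4), with a constant that depends on $Q$.

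\emph{Step 3: (S1).} The difference $f-\mathcal{I}\Phi[f]$ is $\Omega_i^{-1}$ times the integral over the omitted regions. By Step 1, these are covered by the following three sets.
\begin{itemize}
\item The set where $s-k\leq4e^{-R^2}$ or $t-s\leq e^{-R^2}$, in term (2). By Lemma \ref{lem:ker} it contributes at most $Ce^{-\alpha R^2}\omega_t(y)$.
\item The set where $\|x\|\geq R\sqrt s/3$, with $s=t$ in (3) and $s=T$ in (4). Here \eqref{eq:tail} gains a factor $e^{-cR^2}$, so the contribution is at most $Ce^{-cR^2}\Omega$.
\item The set where $\|w\|_\infty>R^2$, in terms (1) and (2). We have $\|D\|+\|y\|\leq CR$ and $\|x\|^2/s+\|v\|^2\geq c\|w\|^2$. Hence $\omega_s(x)M_\tau(x,y)dx\leq Ct^{-d/2}e^{CR^2-c\|w\|^2}dw$. Also $\omega_t(y)\geq ct^{-d/2}e^{-CR^2}$. So the contribution is at most $Ce^{CR^2-cR^4}\omega_t(y)$.
\end{itemize}
Since $e^{-cR^2}$ decays faster than every power of $h$, (S1) follows.

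\emph{Step 4: (S2).} On a product cell, $\Phi[f]$ is a constant times $J$ times the true integrand. The point $(x,y)$ depends only on $(\eta,w)$. So derivatives in $(\ell,\ell')$ are combinations, with bounded coefficients, of $J$ times products of
$$
(s-k)^j\partial_s^j\rho^\iota_s,\qquad(s-k)^j\partial_s^j\{b(x,u_s(x))\},\qquad\tau^j\partial_\tau^j(\text{kernel}),
$$
and of the time-independent factors $\xi$ and $G_k$; in term (3), read $t$ for $s$. The first two factors are bounded by Lemma \ref{lem:reg}. The third is bounded by the $\lambda$-derivatives in \eqref{eq:ker}. With \eqref{eq:ratio}, the derivatives of $\Phi[f]$ in $(\ell,\ell')$ up to order $m$ are bounded by $C$.

For $s>0$, the map $A_{s,t}^{-1}A_{\bar s,\bar t}$ is the product of two rotations and a diagonal matrix with entries $\sqrt{\bar s/s}$ and $\sqrt{\bar\tau/\tau}$, where $\bar\tau=\bar t-\bar s$. It has norm at most $2$. So \eqref{eq:loc}, \eqref{eq:ratio} and Lemmata \ref{lem:ker} and \ref{lem:reg} bound the $C^{r'}$ norm of $\Phi[f]$ in $(\eta,w)$ on the cell by $C$, at fixed $(\ell,\ell')$. For terms (0), (3) and (4) this bound follows directly from the same lemmata.

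Write $\Pi=\Pi_{\rm sp}\Pi_{\rm ti}$ for the factors acting in space and in time. Then $I-\Pi=(I-\Pi_{\rm sp})+\Pi_{\rm sp}(I-\Pi_{\rm ti})$. Each factor is bounded in supremum norm and reproduces polynomials of degree below $m$, and $m>r'$. So the error is at most $C(h^{r'}+\Delta^m)\leq C\delta$.

\emph{Step 5: the computed flow.} Let $P$ be the order of the Runge--Kutta method; explicit methods of every order exist \cite[Chapter II]{hnw}. We have $\|y\|\leq CR$, and $\beta$ has linear growth and bounded derivatives. The global error is therefore at most $C\tau R^C\Delta^P$, which is at most $\tau\delta^m$ for small $h$. So $D$ changes by at most $\sqrt\tau\delta^m$, and $\beta(\psi_\tau)$ by at most $C\tau\delta^m$.

By the formulas in the proof of Lemma \ref{lem:ker}, the values of $Z_\tau$, $\nabla_xZ_\tau$ and $H_\tau^0$ change by at most $C\delta^m$ times their bounds in \eqref{eq:ker}, with $C$ independent of $Q$. Each $\mathcal{W}_{ij}$ changes by a factor of at most $2$. Hence \eqref{eq:ratio} and the bounds of Step 2 persist with other constants. For the computed $\pi_{ij}$, the function $\Phi[f]$ changes by at most $C\delta^m$. As $\mathcal{I}$ and $\Pi$ are bounded, (S1) and (S2) persist too.
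\end{proof}

\begin{lem}\label{lem:lik}
Let $\|\Pi\|$ be the operator norm of $\Pi$ for the supremum norm, which depends only on $m$ and $d$. Take
$$
q=\min\Big\{\frac1{2\|\Pi\|},\ \frac1{2\sum_j|c_j|},\ (2m)^{-mr/\zeta}\Big\},\qquad Q=\max\{1,C_1/q\}.
$$
There are $C,h_0$ such that, for $h\leq h_0$ and $\theta\in\Theta$,
$$
|\bar p(\theta)-p(\theta)|\leq C\delta,\qquad\E|\widehat p(\theta)-p(\theta)|^2\leq Ch^{2r'+2d},
$$
and both estimates are computed at a cost of at most $Ch^{-2d-4\zeta}$.
\end{lem}

\begin{proof}
\emph{Algorithm 1.} By (S1)--(S3), in supremum norm,
$$
\|F_l-\Phi[f]\|\leq\tfrac12\|f_{l-1}-f\|+C\delta,\qquad\|f_l-f\|\leq\|F_l-\Phi[f]\|+C\delta^m.
$$
Since $\|f_0-f\|\leq C$, we obtain $\|\bar F-\Phi[f]\|+\|\bar f-f\|\leq C\delta$. This gives the first claim.

\emph{Fluctuations.} Let $s_l$ be the supremum of $|Y_l(\sx)-f(\sx)|$ over all $\sx$ and all outcomes. Then $s_0\leq C\delta$. Each $\bar U_j$ is within $s_{l-1}$ of $f(S)$, and $\sum_jc_j=1$. So (S3) gives
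$$
s_l\leq\|\bar f-f\|+\|\bar F-\Phi[f]\|+q\sum_j|c_j|\,s_{l-1}\leq C\delta+\tfrac12s_{l-1}.
$$
Hence $s_l\leq C\delta\leq1$ for every $l$, after decreasing $h_0$.

\emph{Bias.} Condition on $\sw$, and let $\bar\mu$ be the mean of $U_1$. Consider a monomial of degree $\nu\in\{1,\dots,m-1\}$ in the coordinates of $\bar U_j-\bar\mu$. Its expectation is
$$
j^{-\nu}\sum_{\mathcal{P}}j(j-1)\cdots(j-|\mathcal{P}|+1)\,\mathfrak{m}_{\mathcal{P}}.
$$
The sum is over the partitions $\mathcal{P}$ of $\{1,\dots,\nu\}$ with no singleton, and $\mathfrak{m}_{\mathcal{P}}$ is a product of centred moments of $U_1$. As $|\mathcal{P}|<\nu$, this is a polynomial in $1/j$ of degree below $m$ with no constant term. It therefore vanishes when summed against the $c_j$.

Expanding $\Phi$ about $\bar\mu$ to degree $m-1$ and using (S4), we get
$$
\Big|\E\Big[\sum_jc_j\Phi(\sx,\sw,\bar U_j)\,\Big|\,\sw\Big]-\Phi(\sx,\sw,\bar\mu)\Big|\leq Cs_{l-1}^m\leq C\delta^m .
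$$
Let $b_l=\sup_\sx|\E Y_l(\sx)-f(\sx)|$. Since $\bar f=\mathcal{I}\bar F$, the term $\bar f(\sx)-\bar F(\sx,\sw)$ has mean zero. Also $\|\bar\mu-f(S)\|_\infty\leq b_{l-1}$. So (S1) and (S3) give $b_l\leq qb_{l-1}+C\delta^m$, and $b_K\leq C(q^K+\delta^m)\leq C\delta^m$. The MSE of $\widehat p(\theta)$ is thus at most $C(\delta^2h^{2d}+\delta^{2m})$. As $(m-1)r'\geq d$, this is at most $Ch^{2r'+2d}$.

\emph{Cost.} There are at most $CR^{3d+4}\Delta^{-2}h^{-2d}$ product cells. An evaluation of $\Phi$ or $\mathcal{W}_{ij}$ costs $\mathcal{O}(1/\Delta)$. Locating $S_1,S_2$ and evaluating a stored piecewise polynomial cost $\mathcal{O}(1)$. Algorithm 1 has $\mathcal{O}(R)$ iterations, so it costs at most $Ch^{-2d-4\zeta}$, including the cumulative sums of the $\pi_{ij}$.

Sampling from $\pi_i$ by binary search costs $\mathcal{O}(R)$. One copy of $Y_K$ makes at most
$$
C(2m)^K\leq Ch^{-mr'\log(2m)/\log(1/q)}\leq Ch^{-\zeta}
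$$
calls. So the $h^{-2d}$ copies cost at most $Ch^{-2d-2\zeta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Part 2.} We first explain step 3 of Section \ref{sec:final}. Consider the statement that the maximum of one polynomial over one closed box is at least the maximum of a second polynomial over a second box. For fixed degree and dimension, this is a fixed first-order formula in the coefficients and the vertices. By the Tarski--Seidenberg theorem \cite[Chapter 2]{bpr} it is equivalent to a fixed Boolean combination of polynomial inequalities. So it can be decided in $\mathcal{O}(1)$ operations.

With $\mathcal{O}(\Delta^{-d_\theta})$ such tests we find a box that contains a global maximizer of $\widetilde p$. After $\mathcal{O}(R)$ bisections, keeping a best half each time, we have a box of diameter at most $h^{r+d}$ that contains a global maximizer $\widetilde\theta$. We return its centre. There are $\mathcal{O}(\Delta^{-d_\theta})$ nodes, so by Lemma \ref{lem:lik} the total cost is at most $Ch^{-2d-\zeta'}\leq Cn$.

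Let $\mathcal{E}$ be the largest value of $|\widehat p-p|$ over the nodes. Then $\E[\mathcal{E}^2]\leq C\Delta^{-d_\theta}h^{2r'+2d}$. Let $\mathcal{G}$ be the Lipschitz constant of $\widetilde p-p$ on $\Theta$. This function is continuous, so $\mathcal{G}$ can be bounded box by box. By Lemma \ref{lem:reg}, $\mathcal{G}\leq C(\Delta^{m-1}+\mathcal{E}/\Delta)$. Since $\Delta^{m-1}\leq h^{r+d}$, we get $\E[\mathcal{G}^2]\leq Ch^{2r+2d-\zeta'}$.

By (A2) and $\widetilde p(\widetilde\theta)\geq\widetilde p(\theta^\star)$,
$$
c_\star\|\widetilde\theta-\theta^\star\|^{1+\kappa}\leq p(\theta^\star)-p(\widetilde\theta)\leq(p-\widetilde p)(\theta^\star)-(p-\widetilde p)(\widetilde\theta)\leq\mathcal{G}\|\widetilde\theta-\theta^\star\|.
$$
So $\|\widetilde\theta-\theta^\star\|\leq(\mathcal{G}/c_\star)^{1/\kappa}$. As $\kappa\geq1$, Jensen's inequality gives
$$
\E\|\theta(n)-\theta^\star\|^2\leq Ch^{(2r+2d-\zeta')/\kappa}.
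$$
It remains to take $\zeta$ so small that $(2r+2d-\zeta')/(2d+\zeta')\geq\gamma$.

\emph{Part 1.} By part 2 and $\gamma>\kappa$,
$$
\sum_{l\geq1}\frac{\E\|\theta(2^ln)-\theta(2^{l-1}n)\|^2}{\mathbb{P}_L(l)}\leq Cn^{-\gamma/\kappa}\sum_{l\geq1}l^22^{l(1-\gamma/\kappa)}\leq Cn^{-\gamma/\kappa}.
$$
This gives the bound on the MSE, and in particular $\widehat\theta_n$ is integrable. Its mean is
$$
\E\theta(n)+\sum_{l\geq1}\{\E\theta(2^ln)-\E\theta(2^{l-1}n)\}=\lim_{l\to\infty}\E\theta(2^ln)=\theta^\star .
$$
The expected cost is at most $Cn\sum_l2^l\mathbb{P}_L(l)\leq Cn$.

\emph{Part 3.} Fix any $\zeta$, and form $\widetilde p$ from the deterministic values $\bar p$. Since $r'>\frac12$, after decreasing $h_0$ we have $|\widetilde p-p|\leq h^{1/2}$ on $\Theta$. The set
$$
\mathsf{S}_h=\{\theta\in\Theta:\widetilde p(\theta)\geq\max\widetilde p-2h^{1/2}\}
$$
contains $\theta^\star$ and lies in $\{p\geq p(\theta^\star)-4h^{1/2}\}$. By (A1), continuity and compactness, it shrinks to $\theta^\star$ as $h\to0$.

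Given $l\geq0$, halve $h$ until $\mathsf{S}_h$ lies within distance $\varepsilon4^{-l-1}$ of the point returned by step 3. This test is again decidable by the Tarski--Seidenberg theorem, and it succeeds after finitely many halvings. We obtain a deterministic point $\theta_{(l)}$ with $\|\theta_{(l)}-\theta^\star\|\leq\varepsilon4^{-l-1}$.

Now sample $l\geq1$ with probability $2^{-l}$ and return $\widehat\theta=\theta_{(0)}+2^l\{\theta_{(l)}-\theta_{(l-1)}\}$. Its mean telescopes to $\theta^\star$, and $\|\widehat\theta-\theta^\star\|\leq\frac\varepsilon4(1+5\cdot2^{-l})\leq\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

\begin{proof}
\emph{Step 1: the dynamics.} Let $\sigma=I_d$ and $a(x,z)=(z,0,\dots,0)^\top$. Put $\mathsf{S}=[1,2]^d$ and cut $\mathsf{S}\times\mathsf{S}$ into $N=h^{-2d}$ cubes of side $h$ with corners $z_i$. Fix a smooth $\phi\geq0$, not identically zero, with support in $(0,1)^{2d}$. For $\epsilon\in\{-1,1\}^N$ put
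$$
\xi=\sum_{i=1}^N\epsilon_i\phi_i,\qquad\phi_i=h^r\phi\big((\cdot-z_i)/h\big).
$$
Then $\|\xi\|_r\leq C$ and $|\xi|\leq Ch^r$, which is at most $1$ for small $h$. Each $\phi_i$ has integral $I_h=ch^{r+2d}$.

Write $\rho_t$ for the density of $X_t$. By \eqref{eq:mpz}, uniformly in $h$ and $\epsilon$, we have $\rho_t\leq C$ on $\mathsf{S}$ for $t\leq1$, and $\rho_t\geq c$ on $\mathsf{S}$ for $t\in[\frac12,1]$.

Let $\varphi(x)=\tanh x^{(1)}$ and $k_t(x)=\E[\partial_1\varphi(x+W_{1-t})]$. Then $0<k_t\leq1$, and $k_t\geq c$ on $\mathsf{S}$. Since $\E\varphi(W_1)=0$, It\^o's formula gives
$$
\mathcal{D}(\epsilon):=\E\varphi(X_1)=\int_0^1\!\!\int k_t(x)u_t(x)\rho_t(x)\,dx\,dt .
$$

\emph{Step 2: the effect of one sign.} Change $\epsilon_i$ from $-1$ to $1$, and mark the new quantities with a prime. Put $e_t=\|\rho_t'-\rho_t\|_{L^1}\leq2$. We have
$$
u_t'(x)-u_t(x)=2\int\phi_i(x,y)\rho'_t(y)dy+\int\xi(x,y)(\rho_t'-\rho_t)(y)dy .
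$$
Therefore
$$
u_t'\rho_t'-u_t\rho_t=2\rho_t'\int\phi_i(\cdot,y)\rho_t'(y)dy+\mathcal{R}_t,\qquad\|\mathcal{R}_t\|_{L^1}\leq Ch^re_t,
$$
and the first term on the right has $L^1$ norm at most $CI_h$.

In this model \eqref{eq:rho} reads $\rho_t=g_t-\int_0^t\partial_1g_{t-s}*(u_s\rho_s)ds$. Hence
$$
e_t\leq C\int_0^t(t-s)^{-1/2}(I_h+h^re_s)ds,
$$
and so $\sup_te_t\leq CI_h$ for small $h$. It follows that
$$
\mathcal{D}'-\mathcal{D}=2\int_0^1\!\!\iint k_t(x)\phi_i(x,y)\rho'_t(x)\rho'_t(y)\,dx\,dy\,dt+\mathcal{O}(h^rI_h).
$$
For small $h$, and whatever the other signs are, we conclude that
\begin{equation}\label{eq:flip}
c_2I_h\leq\mathcal{D}'-\mathcal{D}\leq CI_h
\end{equation}
with a constant $c_2>0$.

\emph{Step 3: the observation.} Let the signs be independent and uniform, and put $\varsigma=I_h\sqrt N=cN^{-(1+r/d)/2}$. By \eqref{eq:flip} and the Efron--Stein inequality, $\mathrm{Var}(\mathcal{D})\leq C\varsigma^2$. So there is a constant $B$ such that $\mathsf{A}=\{|\mathcal{D}-\E\mathcal{D}|\leq B\varsigma\}$ has probability at least $7/8$. Put $\varphi_0=\E\mathcal{D}-B\varsigma$. This number does not depend on $\epsilon$, and $|\varphi_0|\leq1$ for small $h$.

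Take a binary observation with value $\mathsf{y}_1=1$ and
$$
G_\theta(x,1)=1-G_\theta(x,0)=\frac12+2^{-\kappa-4}\Big\{\theta(\varphi(x)-\varphi_0)-\frac{\theta^{\kappa+1}}{\kappa+1}\Big\},
$$
which lies in $(0,1)$ for $|\theta|<2$. Then (D1) holds with constants that do not depend on $h$ or $\epsilon$, and
$$
p(\theta)=\frac12+2^{-\kappa-4}\Big\{\theta(\mathcal{D}-\varphi_0)-\frac{\theta^{\kappa+1}}{\kappa+1}\Big\}.
$$
On $\Theta$ we have $(\theta^\kappa-\theta'^\kappa)(\theta-\theta')\geq2^{1-\kappa}|\theta-\theta'|^{\kappa+1}$. With the first-order condition at the maximizer, this gives (A1-2) with $c_\star=2^{-2\kappa-3}/(\kappa+1)$. So all these models belong to one class $\mathcal{M}$.

On $\mathsf{A}$, for small $h$, we have $\theta^\star=(\mathcal{D}-\varphi_0)^{1/\kappa}\leq(2B\varsigma)^{1/\kappa}$. Thus, for $0<\eta\leq1$, on $\mathsf{A}$,
\begin{equation}\label{eq:imp}
|\widehat\theta-\theta^\star|\leq\eta\varsigma^{1/\kappa}\quad\Longrightarrow\quad|\mathcal{D}-\varphi_0-\widehat\theta^{\,\kappa}|\leq C\eta\varsigma .
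\end{equation}

\emph{Step 4: what an algorithm can learn.} Choose $h$ below a small constant, with $8n\leq N\leq Cn$. An evaluation of $\xi$ depends on at most one sign, which we reveal to the algorithm. The other coefficients do not depend on the signs. By Markov's inequality, the event $\mathsf{B}$ that at most $N/2$ evaluations are made has probability at least $3/4$.

Condition on the random numbers of the algorithm and on the signs revealed when it stops, and suppose that $\mathsf{B}$ holds. Then $\widehat\theta$ is fixed. The unrevealed signs, of which there are $N'\geq N/2$, remain independent and uniform.

We now use Erd\H{o}s's argument for the Littlewood--Offord problem \cite{erd}. By \eqref{eq:flip}, the sign vectors for which $\mathcal{D}$ lies in a given half-open interval of length $c_2I_h$ form an antichain. By Sperner's theorem their conditional probability is at most $2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\leq C/\sqrt N$. The range of $\mathcal{D}$ allowed on the right of \eqref{eq:imp} is covered by $C\eta\sqrt N+1$ such intervals. Its conditional probability is therefore at most $C\eta+C/\sqrt N$, which is at most $1/4$ when $\eta$ and $h$ are small enough.

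Altogether
$$
\mathbb{P}\big(|\widehat\theta-\theta^\star|>\eta\varsigma^{1/\kappa}\big)\geq1-\tfrac18-\tfrac14-\tfrac14=\tfrac38 .
$$
So for some $\epsilon$ the MSE is at least $\frac38\eta^2\varsigma^{2/\kappa}\geq cn^{-(1+r/d)/\kappa}$. This proves part 1.

For part 2, suppose that such an estimator exists. The mean of $n$ independent copies has MSE at most $C/n$ and expected cost at most $Cn$, uniformly on $\mathcal{M}$. If $\kappa>1+r/d$, this contradicts part 1 for large $n$.
\end{proof}

\end{document}
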